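# Finite time extinction for the heat equation under switching Dirichlet and Neumann conditions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Under a fixed homogeneous Dirichlet, Neumann or mixed condition, the heat equation has the following property:

"*A solution which vanishes at some time vanishes at all earlier times.*"

We ask whether this survives when the type of the boundary condition is used as a control. Consider the problem

$$
\begin{cases} y_t-\Delta y=0 & \text{in } ]0,T[\times\Omega\\ \vartheta\,\partial_\nu y+(1-\vartheta)y=u & \text{in } ]0,T[\times\partial\Omega\\ y(0)=y_0 & \text{in }\Omega.\end{cases}\tag{1.1}
$$

Acquistapace and Briani [1] study it, for more general operators, with $u$ as the control. Their coefficient $\vartheta=\vartheta_\varepsilon(x)\in[\varepsilon,1-\varepsilon]$ serves to approximate a mixed condition. Here we take $u=0$ and let $\vartheta(t,x)\in\{0,1\}$ be the control. Thus we may only choose which part of the boundary is insulated and which part is kept at temperature zero. We assume:

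**(H0)** $\Omega$ is a bounded connected open set of $\mathbb R^n$, $n\ge2$, with boundary of class $C^\infty$.

**Definition 1.1** *A* switching *on $[0,T'[$ consists of times $0=s_0<s_1<\dots\to T'$ and of sets $\Gamma_0^j\subset\partial\Omega$, each a finite union of disjoint closed geodesic balls. During $[s_j,s_{j+1}[$ we impose $y=0$ on $\Gamma_0^j$ and $\partial_\nu y=0$ elsewhere. The switching* extinguishes *$y_0$ if $y(t)\to0$ in $L^2(\Omega)$ as $t\to T'$.*

Let $A$ be the Laplacian with the condition $\partial_\nu y+y=0$. Our main result (Theorem 5.4) is the following.

*Under* (H0), *for every $T>0$ there is $\Lambda$ such that each real $y_0\in L^2(\Omega)$ with*

$$\|e^{TA}y_0\|_{L^2}\le e^{-\Lambda}\|e^{TA/2}y_0\|_{L^2}\tag{1.2}$$

*is extinguished by a switching at some time $T'\le T$.*

These data form a cone with nonempty interior, which contains a closed subspace of finite codimension. Some restrictions are necessary (Proposition 5.5). A nonzero datum cannot be extinguished if it has constant sign, or if $n=1$, or if $\vartheta$ is confined to $[\varepsilon,1]$ with $\varepsilon>0$.

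Mixed conditions varying in time were studied by Savaré [17]. Backward uniqueness holds for coefficients regular in time [13], [18]. In a half-space it holds, under a growth condition, whatever happens at the boundary [7]. Miller's solution vanishing in finite time [14] requires a conductivity which varies in the interior, and Rowan [16] obtains superexponential decay from an interior drift. For bilinear control see [12], and [3] for controllability to nonzero eigensolutions. We know of no earlier publication in which Dirichlet and Neumann conditions alone extinguish a solution of the heat equation.

The paper proceeds as follows. In Section 2 we study the equation of whispering gallery waves (see [4]). Using two of its modes, we find an oscillating source which is much smaller, on its support, than the trace it produces. In Section 3 we place this source near a convex point of $\partial\Omega$, with a frequency which blows up in finite time. We also construct weak waves reaching all of $\partial\Omega$. In Section 4 these waves allow us to remove the remaining errors by changing the Robin coefficient. In Section 5 we pass to switchings and to general data.

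We write $\|\cdot\|$ and $\|\cdot\|_\partial$ for the norms of $L^2(\Omega)$ and $L^2(\partial\Omega)$. Solutions are variational. We freely use the inequality $\|w\|_\partial^2\le C\|w\|\,\|w\|_{H^1}$, and the Gaussian bound for the Neumann heat kernel, which dominates all Robin kernels with nonnegative coefficient. *Gevrey* means $|D^\alpha f|\le C^{|\alpha|+1}|\alpha|!^{1.05}$. The positive constants $C,c$ may change at each occurrence.

We shall use a device common in bilinear control [12]. With the convention $0/0=0$,

$$\partial_\nu y+\beta y=g,\quad |g|\le\beta|y|\quad\Longrightarrow\quad\partial_\nu y+\tilde\beta y=0,\quad\tilde\beta=\beta-g/y\in[0,2\beta].\tag{1.3}$$

## 2 The model problem

Let $\tau,S\in\mathbb R$, $Z\in\mathbb R^{n-2}$ and $P=\partial_\tau-2i\partial_S-\Delta_Z$. For a real function $V(S,Z)$ we consider

$$
\begin{cases}(P-\partial_X^2+X)u=f & \text{for } X>0\\ -\partial_Xu+Vu=G & \text{for } X=0.\end{cases}\tag{2.1}
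$$

Given $h\in\,]0,1]$, all functions are *antiperiodic*: they change sign under $\tau\mapsto\tau+\pi/h$. Their time frequencies are therefore odd multiples of $h$. We denote by $\mathcal S$ the spaces of such smooth functions which decrease rapidly, with all derivatives, in the space variables. When $f=0$ we write $u|_{X=0}=N_VG$.

**Lemma 2.1** *Let $V\in C_0^\infty$. For data in $\mathcal S$, problem (2.1) has a unique solution in $\mathcal S$, depending continuously on them. Moreover $\|N_VG\|_{H^m}\le C\|G\|_{H^m}$, where $C$ depends only on $h$, $m$ and a bound for $\|V\|_{C^m}$.*

**Proof.** Let first $V=0$. The Fourier transform turns $P$ into $z=i\omega+2\sigma+|\zeta|^2$, with $|\mathrm{Im}\,z|\ge h$. The Neumann realization of $-\partial_X^2+X$ is selfadjoint, so its resolvent is bounded by $1/h$. Multiplying the equation by $X^m\bar u$, and differentiating it, we bound all Schwartz seminorms of $u$ and of its $z$-derivatives, with polynomial growth in $z$. This settles the case $V=0$.

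The operator $N_0$ is the multiplier $-\mathrm{Ai}(z)/\mathrm{Ai}'(z)$. Its imaginary part has the sign of $-\mathrm{Im}\,z$. By the asymptotics of the Airy function, it tends to $0$ as $|z|\to\infty$ with $|\mathrm{Im}\,z|\ge h$. Hence $|N_0|^2\le\epsilon+C_\epsilon|\mathrm{Im}\,N_0|$ for each $\epsilon>0$.

For general $V$ we must solve $W+VN_0W=G$. Set $U=N_0W$. For a single time frequency, since $V$ is real,

$$\int|\mathrm{Im}\,N_0|\,|\hat W|^2=|\mathrm{Im}\langle U,W\rangle|=|\mathrm{Im}\langle U,G\rangle|.$$

Thus, in $L^2$ norms, $\|U\|^2\le\epsilon\|G-VU\|^2+C_\epsilon\|U\|\|G\|$, which gives $\|U\|+\|W\|\le C\|G\|$. The same holds for $tV$, $0\le t\le1$, so $1+VN_0$ is invertible by the method of continuity. Difference quotients give the $H^m$ estimates. Finally $W=G-VU\in\mathcal S$, because $V$ has compact support. □

**Lemma 2.2** *Let $V\in C_0^\infty$, let $O\subset\mathbb R^{n-1}$ be open and nonempty, and let $p=(S_p,Z_p)\in\mathbb R^{n-1}$. There is $G=e^{\pm ih\tau}G'(S,Z)$, with $G'\in C_0^\infty(O)$, such that $N_VG\ne0$ at $p$.*

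**Proof.** We may suppose $O=I\times O'$, with the interval $I$ to the right of $S_p$; the other case is symmetric. Let $\mathcal M_\pm u=(f,G)$ denote (2.1) with $\partial_\tau$ replaced by $\pm ih$. Where the data vanish, $\frac d{dS}\|u(S)\|_{L^2}^2=\pm h\|u(S)\|_{L^2}^2$. Hence a decaying solution of $\mathcal M_\pm u=(f,G)$ vanishes in any half-space $\pm(S-S_0)\ge0$ where its data do. Note also that $\mathcal M_+e^{hS}=e^{hS}\mathcal M_-$.

By Lemma 2.1 there are tempered distributions $E$, supported in $X\ge0$, and $e$, such that

$$u(p,0)=\langle E,f\rangle+\langle e,G\rangle\qquad\text{whenever }\mathcal M_+u=(f,G).\tag{2.2}$$

If, in an open slab of values of $S$, $E$ is supported in $\{X=0\}$, then $E=e=0$ in that slab. Indeed, otherwise the highest normal derivative of $u$ occurring in (2.2) would occur in one term only.

Suppose $e=0$ on $O$. Then $E$ solves the transposed equation in $\{S\in I\}\cap(\{X>0\}\cup\{Z\in O'\})$, and it vanishes for $X<0$. The coefficients are analytic and the only characteristic direction is $dS$. Holmgren's theorem [9, §8.6] gives $E=0$ in this set. Thus $E=e=0$ for $S\in I$.

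Multiplying $u$ by a cutoff which varies only in $I$, we see that $E=e=0$ to the right of $I$ as well. They also vanish for $S<S_p$, by the half-space property. So (2.2) extends to functions $u$ of arbitrary growth in $S$.

For data compactly supported in $\{S>S_p\}$, the solution $e^{hS}\mathcal M_-^{-1}e^{-hS}(f,G)$ vanishes at $p$. Therefore $E$ is supported in $\{S=S_p\}$. In $\{X>0\}$ it solves an equation of first order in $S$, so it vanishes there. Hence $E=e=0$ everywhere, contradicting (2.2). □

We now add a $2\pi$-periodic variable $\phi$. Let $g(\tau,S,Z,\phi)$ be real, with zero mean in $\phi$ and first harmonic $\mathrm{Re}(Ge^{i\phi})$. We call $Y=\mathrm{Re}(e^{i\phi}N_VG)$ the *response* to $g$.

**Proposition 2.3** *There exist $h$, a Gevrey function $V$ with $0\le V\le1$ whose support is a ball centered at $0$, and nonzero Gevrey functions $g_0,\dots,g_M$ as above, compactly supported in $(S,Z)$, whose responses $Y_l$ satisfy:*

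**(i)** *on $\bigcup_l\operatorname{supp}g_l$ we have $V=1$, $|Y_0|\ge1$, $\sum_{l\ge0}|g_l|\le\frac18$ and $\sum_{l\ge1}|Y_l|\le\frac18$;*

**(ii)** *$\sum_{l\ge1}|Y_l|\ge c$ whenever $(S,Z)\in\operatorname{supp}V$.*

**Proof.** We begin with $V\equiv1$. Let $\alpha_1<\alpha_2<\cdots$ be the eigenvalues of $-\partial_X^2+X$ with $u'(0)=u(0)$. Let $c_j>0$ be the squared boundary values of the normalized eigenfunctions. Then $N_1(z)=\sum c_j/(z+\alpha_j)$. Since $\sum c_j/\alpha_j<\infty$,

$$|N_1(z)|\le C(1+|z|/|\mathrm{Im}\,z|).\tag{2.3}$$

On functions $e^{\pm i\tau}f(S,Z)$, the operator $P^{-1}$ is convolution with a damped Schrödinger kernel. This kernel is smooth and nowhere zero for $\pm S<0$, and it vanishes for $\pm S>0$. Let $f_1,f_2$ be narrow bumps of integral $1$ at $(1,0)$ and $(0,0)$ respectively, and set

$$F_1=e^{i\tau}f_1,\qquad F_2=e^{-i\tau}f_2,\qquad a_j=c_jP^{-1}F_j.$$

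Then $a_2\ne0$ on $\operatorname{supp}F_1$, $a_1\ne0$ on $\operatorname{supp}F_2$, and $a_1\ne0=a_2$ near $(-1,0)$.

By a partition of unity, $\pi$-periodic in $\tau$, write $F_j=F_j^++F_j^-$ with $a_1\pm a_2\ne0$ on $\operatorname{supp}F_j^\pm$. There are open arcs $J_+\ni0$ and $J_-\ni\pi$ such that $|a_1+a_2e^{i\varphi}|\ge c$ on $\operatorname{supp}F_j^\pm\times J_\pm$.

For each $\epsilon>0$ there are $H_j^\pm\in C_0^\infty(J_\pm)$ whose Fourier coefficients satisfy

$$\sum_{q\ge0}(1+q)\,|\hat H_j^\pm(q)-\delta_{q,j-1}|<\epsilon .$$

This follows from the Hahn–Banach theorem, because a periodic distribution with one-sided spectrum which vanishes on an arc is zero. With $\varphi=-(\alpha_2-\alpha_1)S/2$, define

$$G_0=h\,e^{-i\alpha_1S/2}\sum_{j,\pm}F_j^\pm(h\tau,hS,\sqrt h\,Z)\,H_j^\pm(\varphi).$$

On the $q$-th harmonic in $\varphi$, the operator $hN_1$ acts on $F_j^\pm$ by the multiplier

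$$hN_1\big(-\alpha_1-q(\alpha_2-\alpha_1)+hz\big),\qquad|\mathrm{Im}\,z|\ge1 .$$

By (2.3) this is bounded by $C(1+|q|+|z|)$. As $h\to0$ it tends to $c_1/z$ if $q=0$, to $c_2/z$ if $q=1$, and to $0$ if $q<0$. Dominated convergence gives, uniformly,

$$e^{i\alpha_1S/2}N_1G_0=a_1+a_2e^{i\varphi}+O(\epsilon)+o(1),$$

where the $a_j$ are evaluated at $(h\tau,hS,\sqrt hZ)$. Fix $\epsilon$ small. For small $h$ we get $|G_0|\le Ch$, while $|N_1G_0|\ge c$ on $\operatorname{supp}G_0$ and on a bounded neighbourhood $O$ of $(-1/h,0)$. Here $C,c$ do not depend on $h$.

Fix a smooth periodic function $m$, supported in $]-\frac\pi3,\frac\pi3[$, with $\hat m(0)=1$ and $\hat m(-1)=\hat m(-2)=0$. Choosing $h$ small and normalizing, we may assume $|G_0|\sup|m|\le\frac1{16}$, and $|N_1G_0|\ge4$ on the above sets.

Take $V=\chi(\cdot/R)$, with $\chi$ a radial Gevrey cutoff. By Lemma 2.1,

$$N_VG_0-N_1G_0=N_V\big((1-V)N_1G_0\big)\to0$$

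uniformly as $R\to\infty$. So for large $R$ we have $V=1$ near these sets, and $U=N_VG_0$ satisfies $|U|\ge3$ on them.

By Lemma 2.2 and compactness, finitely many sources supported in $O$ have traces with no common zero on $\operatorname{supp}V$. Let $G_1,\dots,G_M$ be small multiples of these sources and of their products by $i$. Set

$$g_l=\mathrm{Re}\big(G_le^{i\phi}\,m(\phi+\arg U)\big),\qquad 0\le l\le M.$$

Then $g_l$ has zero mean and first harmonic $\mathrm{Re}(G_le^{i\phi})$, and $|Y_0|\ge\frac32$ on its support. Thus (i) and (ii) hold with room to spare. They persist after convolution of the $g_l$ with a narrow Gevrey kernel. □

## 3 The approximating solutions

Assume (H0). Let $x_*$ be a point of $\partial\Omega$ farthest from the origin; all principal curvatures are positive there. Near $x_*$ we use the distance $r$ from $\partial\Omega$ and semigeodesic coordinates $(s,z)\in\mathbb R\times\mathbb R^{n-2}$ on $\partial\Omega$, centered and orthonormal at $x_*$. After a dilation of $\Omega$ we have

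$$|\nabla s|^2=1+r+O\big(r(r+|s|+|z|)\big),\qquad\nabla s\cdot\nabla z=O(r).\tag{3.1}$$

In this section and the next, $t<0$ is close to $0$. We set

$$k=|t|^{-100},\quad\tau=\int^tk^{4/3},\quad S=k^{1/3}s,\quad Z=k^{2/3}z,\quad X=k^{2/3}r,\quad\phi=ks,$$

$$L=\partial_t-\Delta-k^2,\qquad\beta_0=1+k^{2/3}V(S,Z),\qquad B=\partial_\nu+\beta_0.$$

Note that $\dot k=100k^{1.01}$. Let $\Sigma_0=\Sigma_0(t)$ be the part of $\partial\Omega$ where $(S,Z)\in\operatorname{supp}V$.

**Proposition 3.1** *For $0\le l\le M$ there is a bounded real function $v_l$ such that, for $t$ near $0$,*

$$Bv_l=k^{2/3}g_l,\qquad|Lv_l|\le e^{-k^{0.61}},\qquad v_l=Y_l+o(1)\ \text{ uniformly on }\Sigma_0.$$

**Proof.** We omit the index $l$ and treat $\tau$ as an independent variable, so that $L$ becomes $\tilde L=L+k^{4/3}\partial_\tau$. We truncate a divergent series, as in averaging theory [15].

Consider the harmonic $e^{ijh\tau}$, with $j$ odd. Put $\omega=jhk^{4/3}$, and let

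$$(i\omega-k^2-\Delta)w=f,\qquad Bw=\psi.\tag{3.2}$$

Set $Q=\|f\|\|w\|+\|\psi\|_\partial\|w\|_\partial$. Testing with $\bar w$ gives $|\omega|\|w\|^2\le Q$ and $\|\nabla w\|^2\le k^2\|w\|^2+Q$. Hence $\|w\|_\partial^2\le CQ$, and

$$[w]:=|\omega|^{1/2}\|w\|+\|w\|_\partial\le C\big(|\omega|^{-1/2}\|f\|+\|\psi\|_\partial\big).\tag{3.3}$$

Harmonic by harmonic, let $w_0$ solve (3.2) with data $(0,k^{2/3}g)$, and $w_m$ with data $(-\partial_tw_{m-1},0)$.

Put $\mu=k^{2/3+0.01}$. On $\operatorname{supp}g$ we have $|\dot ks|\le C\mu$. Thus, for $b\ge1$ and fixed $(\tau,x)$,

$$|\omega|^{-1}|\partial_t^b(i\omega-k^2)|+|\partial_t^b\beta_0|+|\partial_t^bg|\le(C\mu)^bb!^{1.05}.$$

Differentiating (3.2) and using (3.3), we get for $m\ge1$

$$[\partial_t^aw_m]\le C\sum_{b=1}^a\binom ab(C\mu)^bb!^{1.05}[\partial_t^{a-b}w_m]+Ck^{-4/3}[\partial_t^{a+1}w_{m-1}].\tag{3.4}$$

For $m=0$ the last term is replaced by the norm of the differentiated datum. Induction on $m$ and $a$ gives, for each $N$ and suitably large $C_1,C_2$,

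$$[\partial_t^aw_m]\le C_N|j|^{-N}k\,(C_1\mu)^{a+m}(C_2k^{-4/3})^m(a+m)!^{1.05}.$$

If $m\le2k^{0.62}$, then $\mu k^{-4/3}m^{1.05}\to0$. So for fixed $a$ the right-hand side is at most $C|j|^{-N}k\mu^ae^{-m}$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$. Set $v=\sum_m\chi(mk^{-0.62})w_m$. Then $Bv=k^{2/3}g$, and $\tilde Lv$ involves only $w_m$ and $\partial_tw_m$ with $m\ge k^{0.62}-1$. Applying elliptic regularity $n$ times to the recursion turns the $L^2$ bounds into uniform ones, at the cost of a fixed power of $k$ and $|j|$. Hence $|\tilde Lv|\le e^{-k^{0.61}}$.

It remains to identify $v$. By (3.1), on functions $e^{i\phi}u(k;\tau,S,Z,X)$ the pair $(k^{-4/3}\tilde L,k^{-2/3}B)$ acts as

$$(P-\partial_X^2+X,\ -\partial_X+V)+k^{-1/3}\mathcal Q .$$

Here $\mathcal Q$ preserves the class of families which are bounded in $\mathcal S$ together with all derivatives $(k\partial_k)^a$. The leading operator is invertible by Lemma 2.1.

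For the harmonics of order at least $2$ in $\phi$, we use the variable $X'=kr$ instead of $X$. Then $(k^{-2}\tilde L,k^{-1}B)$ acts as

$$(-\partial_{X'}^2-\partial_\phi^2-1,\ -\partial_{X'})+k^{-1/3}\mathcal Q' ,$$

where $\mathcal Q'$ has the same property and preserves each harmonic. The leading operator is invertible on these harmonics, and the datum is now $O(k^{-1/3})$.

Truncate the two Neumann series and multiply by a fixed cutoff near $x_*$. We obtain an antiperiodic function $\tilde v$ which is bounded, equals $Y+O(k^{-1/3})$ on $\Sigma_0$, and satisfies $\partial_t^a\partial_\tau^b\tilde v=O(\mu^a)$. If enough terms are kept, its residuals are $O(k^{-N})$, together with any prescribed number of derivatives.

For a given harmonic let $d_a=\max_{b\le a}\mu^{-b}[\partial_t^b(v-\tilde v)]$. The argument of (3.4) yields

$$d_a\le Ck^{-0.65}d_{a+1}+Cj^{-2}k^{-N}.$$

Moreover $d_a\le C_aj^{-2}k$. Iterating, we get $\sup_\tau\|v-\tilde v\|=O(k^{-N})$. We now substitute $\tau=\tau(t)$. Parabolic smoothing over a time $k^{-2}$ gives $v-\tilde v\to0$ uniformly, provided $N>n$. □

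Next we construct waves which reach the rest of the boundary. In the following two lemmas $k$ is a large constant, and

$$\eta=k^{0.55},\qquad\kappa=k+i\eta.$$

**Lemma 3.2** *If $(\Delta+\kappa^2)w=f$ and $\partial_\nu w+w=\psi$, with bounded data, then*

$$|w(x)|\le k^C\Big(\sup_{x'\in\Omega}e^{-\eta|x-x'|}|f(x')|+\sup_{x'\in\partial\Omega}e^{-\eta|x-x'|}|\psi(x')|\Big).$$

**Proof.** We follow Agmon [2]. Let $\varphi=-(\eta-1)|\cdot-x|$ and $u=e^\varphi w$. Test the equation with $e^{2\varphi}\bar w$, multiply by $\eta+ik$ and take the real part. The resulting quadratic expression is at least

$$\eta\|\nabla u\|^2+\eta k^2\|u\|^2-2k(\eta-1)\|\nabla u\|\|u\|\ge\|\nabla u\|^2+k^2\|u\|^2.$$

Hence $\|u\|_{H^1}\le Ck(\|e^\varphi f\|+\|e^\varphi\psi\|_\partial)$. The local elliptic estimate on a ball of radius $1/k$ completes the proof. □

We say that two distinct points of $\partial\Omega$ *see each other* if the open segment joining them lies in $\Omega$ and is transversal to $\partial\Omega$ at both ends. This is an open condition.

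**Lemma 3.3** *Let $\Sigma$ be a compact set of points which see $x_0$. For large $k$ and each $x_1\in\Sigma$ there is a solution of $(\Delta+\kappa^2)U=0$ such that:*

**(i)** *$U$ and $\partial_\nu U+U$ are bounded by $k^C$, and the latter vanishes for $|x-x_0|>k^{-0.9}$;*

**(ii)** *$|U|\ge e^{-C\eta}$ at the boundary points with $|x-x_1|\le1/k$.*

**Proof.** Write $x_1-x_0=de$ with $|e|=1$, $d>0$. Set $\rho=k^{-1}\log^2k$, $\ell=k^{-0.54}$ and $p=x_0+3\rho\nu(x_0)$. We use a complex source point [6]. Let

$$R(x)=\big((x-p-i\rho e)\cdot(x-p-i\rho e)\big)^{1/2}.$$

On $\overline\Omega$ we have $|\mathrm{Im}\,R|\le\rho$ and

$$R=|x-p|-i\rho\,e\cdot\frac{x-p}{|x-p|}+O\Big(\frac{\rho^2}{|x-p|}\Big).$$

The function $R^{1-n/2}H^{(1)}_{n/2-1}(\kappa R)$ solves the equation. By Hankel's asymptotics, a multiple of it has the form

$$\Psi=R^{(1-n)/2}e^{i\kappa R-k\rho}\big(1+O(|\kappa R|^{-1})\big).$$

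Therefore $|\Psi|+|\nabla\Psi|\le k^Ce^{-\eta|x-x_0|}$, and $|\Psi(x_1)|$ is comparable to $e^{-\eta d}$. By transversality, the upper bound gains a factor $e^{-c\log^2k}$ at boundary points with $k^{-0.9}\le|x-x_0|\le\ell$.

We now reflect $\Psi$ at $x_1$. With $\xi=k^{1/2}(x-x_1)$ we have

$$\Psi=\Psi(x_1)e^{i\kappa e\cdot(x-x_1)}\Pi_0(\xi),$$

where $\Pi_0(0)=1$ and $\Pi_0$ is bounded in $C^\infty(\{|\xi|\le1\})$. Let $e'$ be the mirror image of $e$ in the tangent plane. The function $\Psi'=\Psi(x_1)e^{i\kappa e'\cdot(x-x_1)}\Pi(\xi)$ solves the equation if

$$e'\cdot\nabla\Pi=\frac{ik^{1/2}}{2\kappa}\Delta\Pi .$$

Each polynomial of degree at most $N$ on the tangent plane extends to a polynomial solution $\Pi$, with uniformly bounded coefficients. On $\partial\Omega$, parametrized by the tangent plane,

$$(\partial_\nu+1)(\Psi+\Psi')=i\kappa\,(e\cdot\nu(x_1))\,\Psi(x_1)e^{i\kappa e\cdot(x-x_1)}\big[\Pi_0-e^{iQ}\Pi+o(1)\big].$$

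Here $Q$ is a real quadratic form. The remainder is linear in $(\Pi_0,\Pi)$ and small in $C^{N+1}$. Multiplication by $e^{iQ}$ is invertible on $N$-jets. So we can choose a bounded $\Pi$, with $\Pi(0)\to1$, for which the $N$-jet of the bracket at $0$ vanishes. The bracket is then $O(k^{-0.04N})$ for $|x-x_1|\le2\ell$.

Let $U$ be the solution whose Robin datum is $(\partial_\nu+1)\Psi$ for $|x-x_0|\le k^{-0.9}$, and $0$ elsewhere. Lemma 3.2 gives (i). Let $\chi$ be a cutoff equal to $1$ for $|x-x_1|\le\ell$ and to $0$ for $|x-x_1|\ge2\ell$. Since $x_0$ and $x_1$ see each other,

$$|x-x_0|+|x-x_1|\ge d+c\min(|x-x_0|,|x-x_1|)\qquad\text{on }\partial\Omega,$$

$$|x-x_1|+e'\cdot(x-x_1)\ge c|x-x_1|\qquad\text{on }\overline\Omega\cap\operatorname{supp}\chi.$$

Also $\eta\ell=k^{0.01}$. Hence all the data of $U-\Psi-\chi\Psi'$, multiplied by $e^{-\eta|x-x_1|}$, are bounded by

$$k^Ce^{-\eta d}\big(e^{-c\log^2k}+e^{-ck^{0.01}}+k^{-0.04N}\big),$$

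with an exponent $C$ independent of $N$. For $N$ large, Lemma 3.2 gives $U=(2+o(1))\Psi$ at the points in (ii). □

We return to $k=k(t)$. Divide time into windows $I_i=[t_i,t_{i+1}]$ of length $\delta_i=k_i^{-0.8}$, where $k_i=k(t_i)$. On any fixed number of adjacent windows,

$$k=k_i+O(k_i^{0.21}),\qquad\int_{t_i}^t(k^2-k_i^2)=O(k_i^{0.41}).\tag{3.5}$$

**Proposition 3.4** *Let $x_0,\Sigma$ be as in Lemma 3.3. For large $i$ and each $x_1\in\Sigma$ there is a function $W$, supported at times within $\delta_i$ of $I_i$, such that:*

**(i)** *$|LW|\le e^{-k^{0.61}}$, and $W$ and $\partial_\nu W+W$ are bounded by $e^{\sqrt k}$;*

**(ii)** *$\partial_\nu W+W=0$ for $|x-x_0|>k_i^{-0.9}$;*

**(iii)** *$|W|\ge e^{-Ck^{0.55}}$ for $t\in I_i$, $x\in\partial\Omega$, $|x-x_1|\le1/k_i$.*

**Proof.** Take $\kappa$ and $U$ corresponding to $k_i$, and set $\mathcal R=(-\kappa^2-A)^{-1}$. Selfadjointness, Lemma 3.2 and elliptic regularity give $|\mathcal R^mU|\le k_i^C(2k_i\eta)^{-m}$, with $C$ independent of $m$. Let $\chi$ be a rescaled Gevrey cutoff equal to $1$ on $I_i$, and let $p=\lfloor k_i^{0.62}\rfloor$. Define

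$$W=\exp\Big(\int_{t_i}^t(k^2-\kappa^2)\Big)\sum_{m=0}^p(-1)^m\chi^{(m)}\mathcal R^mU .$$

By (3.5), the exponential has modulus $e^{O(k^{0.41})}$. The $m$-th term is bounded by $k^C(Cm^{1.05}k^{-0.75})^m\le k^Ce^{-m}$. On $I_i$ the sum equals $U$. Finally, $LW$ is the exponential times $(-1)^p\chi^{(p+1)}\mathcal R^pU$. □

**Lemma 3.5** *There are compact sets $\Sigma_1,\dots,\Sigma_J$ covering $\partial\Omega$, and boundary points $p_1,\dots,p_J$, with the following properties. Every point of $\Sigma_j$ sees $p_j$. Each $p_j$ is either $x_*$ or an interior point of some $\Sigma_{j'}$ with $1\le j'<j$.*

**Proof.** By Sard's theorem, every boundary point sees some other point. Hence the classes of points joined by finite chains, in which consecutive points see each other, are open and therefore closed.

Suppose there were more than one class. Take a shortest path in $\overline\Omega$ from one class to the union of the others. It meets $\partial\Omega$ only at its ends, so it is a segment normal at both ends. This is a contradiction.

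Thus every point ends a chain starting at $x_*$. Surround each point of the chain after the first by a compact neighbourhood whose points see the preceding point. By compactness, finitely many chains suffice; we list their sets one chain after another. □

## 4 The Robin problem

We first need a quantitative version of Jones's fundamental solution supported in a strip [10].

**Lemma 4.1** *Fix $D>\operatorname{diam}\Omega$. For each large constant $k$, with $\delta=k^{-0.8}$, the heat operator has a real fundamental solution $E$ on $\mathbb R\times\{|x|<D\}$, supported in $|t|\le2\delta$, such that*

$$\iint e^{k^2t}(|E|+|\nabla E|)\,dx\,dt\le k^C.$$

**Proof.** For $\xi\ne0$ let $x_\xi=x\cdot\xi/|\xi|$, and consider the entire function of $\lambda$

$$F(\lambda,x)=\cosh(x_\xi\sqrt\lambda)+i|\xi|\,\frac{\sinh(x_\xi\sqrt\lambda)}{\sqrt\lambda}.$$

It satisfies $\Delta F=\lambda F$ and $F(-|\xi|^2,x)=e^{i\xi\cdot x}$. Let $\chi$ be a rescaled Gevrey step from $0$ to $1$. We place the step on $[\delta,2\delta]$ if $|\xi|\ge k$, and on $[-2\delta,-\delta]$ if $|\xi|<k$. Set

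$$F_\xi(t,x)=e^{-|\xi|^2t}\sum_{j\ge0}\frac{\chi^{(j)}(t)}{j!}\,\partial_\lambda^jF(-|\xi|^2,x).$$

On the circle $|\lambda+|\xi|^2|=j\max(j,|\xi|)$ we have $|\mathrm{Re}\sqrt\lambda|\le j$. By Cauchy's inequality, the $j$-th term and its gradient are bounded by

$$C(1+|\xi|)\Big(\frac{Cj^{0.05}}{\delta\max(j,|\xi|)}\Big)^j.$$

So the sum is $O(|\xi|)$ if $|\xi|\ge k/2$, and at most $e^k$ otherwise. Termwise differentiation shows that $F_\xi$ solves the heat equation.

Let $\Phi$ be the forward heat kernel, and put $E=\Phi-(2\pi)^{-n}\mathrm{Re}\int F_\xi\,d\xi$. This has the required support.

For $t\le k^{-2}$ only $|\xi|<k$ contributes to the integral. The factor $e^k$ occurs only for $t\le-\delta$ and $|\xi|<k/2$, where $e^{(k^2-|\xi|^2)t}\le e^{-3k^{1.2}/4}$. For $t\ge k^{-2}$ the frequencies $|\xi|<k$ cancel against $\Phi$, and

$$e^{k^2t}(|E|+|\nabla E|)\le C\int_{|\xi|\ge k}|\xi|\,e^{1-|\xi|^2/k^2}d\xi .$$

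Since $\Phi$ and $\nabla\Phi$ are locally integrable, the estimate follows. □

**Lemma 4.2** *Let $q=n+2$ and let $i$ be large. Let $f\in L^\infty(I_i\times\Omega)$ and $\psi\in L^q(I_i\times\partial\Omega)$ be extended by zero. There are $z,u$, linear in the data and supported at times within $3\delta_i$ of $I_i$, such that*

$$Lz=f,\qquad Bz=\psi+u,\qquad\sup|z|+\sup|u|\le e^{\sqrt{k_i}}\big(\|f\|_{L^\infty}+\|\psi\|_{L^q}\big).$$

**Proof.** Multiplication by $\exp(-\int_{t_i}^tk^2)$ turns $L$ into the heat operator. By (3.5), it suffices to obtain a bound $k_i^C$ for the latter, in the norms weighted by $e^{k_i^2(t-t_i)}$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$. With $d\sigma$ the surface measure, set

$$z_1(t)=\int_{-\infty}^t\chi\big(k_i^2(t-t')\big)\,e^{(t-t')A}\big(\psi(t')\,d\sigma\big)\,dt'.$$

The Gaussian bound gives $|e^{tA}(\psi\,d\sigma)|\le Ct^{-\frac12-\frac{n-1}{2q}}\|\psi\|_{L^q(\partial\Omega)}$. As $q>n+1$, both $z_1$ and $f_1=(\partial_t-\Delta)z_1$ have the required uniform bound. Moreover $(\partial_\nu+1)z_1=\psi$.

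By Lemma 4.1, $z_2=E*(1_\Omega(f-f_1))$ and its gradient have the required bound too. Take $z=z_1+z_2$ and $u=(\partial_\nu+1)z_2+(\beta_0-1)z$. □

**Theorem 4.3** *Assume* (H0). *There exist $a<0$, a measurable $\beta$ with $c\le\beta\le C|t|^{-67}$, and a real solution $y^*$ of*

$$y_t-\Delta y=0\ \text{ in }]a,0[\times\Omega,\qquad\partial_\nu y+\beta y=0\ \text{ in }]a,0[\times\partial\Omega,\tag{4.1}$$

*such that $|y^*|\le C\exp(-c|t|^{-199})$. Moreover $y^*$ is bounded away from zero on each of a sequence of nonempty open subsets of $]a,0[\times\partial\Omega$, whose times tend to $0$.*

**Proof.** The statement is invariant under dilations, so we work in the setting of Section 3. Put $K=k^{0.6}$ and $K_i=k_i^{0.6}$. Set $\gamma_j=1-(2q)^{-j}$ for $0\le j\le J$, and $\gamma_{J+1}=1$. Then

$$q\gamma_{j+1}+(\gamma_{j+1}-\gamma_j)>q\qquad(0\le j<J).\tag{4.2}$$

For each large $i$ and each $j\ge1$, choose a $1/k_i$-net of $\Sigma_j$ with $O(k_i^{n-1})$ points. Let $W_{ijm}$ be the corresponding functions of Proposition 3.4, with $x_0=p_j$. Define

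$$v=v_0+\sum_{l=1}^Mc_lv_l+v',\qquad v'=\sum_{i,j,m}e^{-\gamma_jK_i}\,\mathrm{Re}(c_{ijm}W_{ijm}).$$

The coefficients are independent random variables. The $c_l$ are uniform on $[-1,1]$, and the $c_{ijm}$ are uniform on the unit disc. For every realization, $|Lv|\le k^Ce^{-k^{0.61}}$.

Call *level* of a boundary point $(t,x)$ the least $j\ge0$ such that $x\in\Sigma_j$. Both $\beta_0-1$ and the sources at $x_*$ are supported in $\Sigma_0$. By Lemma 3.5, at a point of level $j$ we therefore have, for every realization,

$$|Bv'|\le e^{-(\gamma_{j+1}-o(1))K},\qquad\text{and } Bv'=0\text{ if }j=J.$$

At the same point, one of the random coefficients multiplies a number of modulus at least $e^{-(\gamma_j+o(1))K}$. This follows from Propositions 2.3(ii) and 3.1 if $j=0$, and from Proposition 3.4(iii) otherwise. Conditioning on the other coefficients, we see that the point belongs to

$$\mathcal B=\{|v|\le8(|Bv'|+e^{-K})\}$$

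with probability at most $e^{-(\gamma_{j+1}-\gamma_j-o(1))K}$.

Let $\mathcal B_i=\mathcal B\cap(I_i\times\partial\Omega)$. By (4.2), Markov's inequality and the Borel–Cantelli lemma, there are $c'>0$ and a realization such that, for all large $i$,

$$|\mathcal B_i|^{1/q}\le e^{-c'K_i},\qquad\|Bv'\|_{L^q(\mathcal B_i)}\le e^{-(1+c')K_i}.\tag{4.3}$$

Fix this realization and a large $i_0$. Consider the boundary functions $\psi$ with finite norm

$$\sup_{i\ge i_0}e^{(1+c')K_i}\|\psi\|_{L^q(I_i\times\partial\Omega)}.$$

Apply Lemma 4.2 to $(-Lv,\psi)$ on each window, and call $(z,u)$ the sum of the results. Since $\sqrt k=o(K)$, (3.5) and (4.3) show that the affine map

$$\psi\mapsto-1_{\mathcal B}(Bv'+u)$$

has a linear part of norm at most $\frac12$ and a constant term of norm at most $2$. At its fixed point $|z|,|u|\le e^{-K}$. The function $w=v+z$ is bounded and, for $t>a=t_{i_0}$, satisfies

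$$Lw=0,\qquad Bw=k^{2/3}\Big(g_0+\sum_{l\ge1}c_lg_l\Big)+(1-1_{\mathcal B})(Bv'+u).$$

On the supports of the $g_l$ we have $V=1$ and $|w|\ge\frac12$. So the first term is bounded by $\frac14k^{2/3}V|w|$. Outside $\mathcal B$ we have $|Bv'+u|\le\frac18|v|\le\frac17|w|$. Thus $|Bw|\le\frac12\beta_0|w|$.

By (1.3), $y^*=w\exp(-\int_a^tk^2)$ solves (4.1) with $\frac12\beta_0\le\beta\le\frac32\beta_0$. Finally, $|w|\ge\frac12$ on the open set where $g_0(\tau,S,Z,k^{2/3}S)\ne0$. This set contains times arbitrarily close to $0$, because $\tau$ and $k$ tend to infinity. □

## 5 The mixed problem

From now on $\Omega$ is the original domain, satisfying (H0). We say that a state can be *steered* to another if a solution of (4.1) on a compact time interval joins them, with some bounded $\beta\ge0$.

**Lemma 5.1** *If $y_0$ can be steered to $y_1$, then finitely many mixed conditions as in Definition 1.1 take $y_0$ arbitrarily close to $y_1$ in $L^2(\Omega)$, in the same time.*

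**Proof.** By the energy estimate, the final state is continuous under bounded a.e. convergence of $\beta$. So we may take $\beta$ piecewise constant in time. By the Trotter–Kato theorem, it then suffices to approximate one Robin Laplacian by mixed ones in the strong resolvent sense. We use oscillating test functions, as in [5].

Let $\mu=\beta\,d\sigma$. Take disjoint closed geodesic balls $Q_1,\dots,Q_N$ of radius less than $\epsilon$, covering $\partial\Omega$ up to measure $\epsilon$. Let $\Gamma_0$ be a union of concentric balls $Q_i'\subset Q_i$. Denoting by $(\cdot,\cdot)_1$ the scalar product of $H^1(\Omega)$, define $w\in H^1_{\Gamma_0}(\Omega)$ by

$$m(\varphi):=\int_\Omega\varphi+\int\varphi\,d\mu-(w,\varphi)_1=0\qquad\forall\varphi\in H^1_{\Gamma_0}(\Omega),$$

where $H^1_{\Gamma_0}(\Omega)$ consists of the functions whose trace vanishes on $\Gamma_0$.

Then $w\ge0$. Testing with $\varphi\min(w/\delta,1)$, for smooth $\varphi\ge0$, and letting $\delta\to0$, we see that $m$ is a measure on $\Gamma_0$ with $m\ge\mu|_{\Gamma_0}$. Hence $m(Q_i)\ge\mu(Q_i)$ if $Q_i'=Q_i$, while $m(Q_i)=0$ if $Q_i'$ is a point.

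The orthogonal projection onto $H^1_{\Gamma_0}(\Omega)$ is strongly continuous in the radii. For positive radii this follows by using diffeomorphisms close to the identity. At radius zero it holds because points have zero capacity. By the Poincaré–Miranda theorem, we can choose the radii so that $m(Q_i)=\mu(Q_i)$ for all $i$.

As $\epsilon\to0$, $w$ stays bounded in $H^1$ and $m\rightharpoonup\mu$. Hence $w\rightharpoonup1$. Let $z_\epsilon$ solve the mixed problem for $z-\Delta z=f$, and let $z$ be a weak $H^1$ limit point. For smooth $\varphi$,

$$\int fw\varphi=(w,z_\epsilon\varphi)_1+\int(w\nabla z_\epsilon-z_\epsilon\nabla w)\cdot\nabla\varphi .$$

Since $m(z_\epsilon\varphi)=0$, in the limit we get $\int f\varphi=(z,\varphi)_1+\int z\varphi\,d\mu$, as required. □

**Lemma 5.2** *Let $y^*$ be as in Theorem 4.3 and let $a<a_0<0$. If $a_1<0$ is close enough to $0$, every state in a neighbourhood of $y^*(a_0)$ can be steered to $y^*(a_1)$ in time $a_1-a_0$.*

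**Proof.** We use the following result of [8]. In a bounded connected $C^2$ domain, the heat equation with a Robin coefficient in $L^\infty$ (in both $t$ and $x$) is null controllable in any time, by $L^2$ controls supported in any given nonempty open subset. The norm of the control is bounded by a multiple of that of the initial state.

Choose $a_0<b<b'<a_1$ and a nonempty open set $\Gamma\subset\partial\Omega$ with $|y^*|\ge c$ on $[b,b']\times\Gamma$. Let $z_0$ solve (4.1) with $z_0(a_0)=\zeta$. Then $|z_0|\le C\|\zeta\|$ for $t\ge b$. Let $\chi(t)$ be smooth, equal to $1$ before $b$ and to $0$ after $b''=(b+b')/2$.

Push a small compact part of $\Gamma$ outwards to obtain a smooth domain $\tilde\Omega$. On its boundary, keep the coefficient $\beta$ on $\partial\Omega\setminus\Gamma$ and use $0$ elsewhere. Let $z_1$ solve the heat equation in $\tilde\Omega$ with $z_1(b)=0$ and source $-\chi'z_01_\Omega$. During $[b'',b']$, drive it to zero by a control supported away from $\overline\Omega$.

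By local parabolic estimates, $z_1$ is $O(\|\zeta\|)$ on $\overline\Omega$, and so is $\nabla z_1$ on $\partial\Omega\cap\tilde\Omega$. Hence $z=\chi z_0+z_1$ solves the heat equation in $\Omega$ and vanishes after $b'$. Moreover $\partial_\nu z+\beta z$ is $O(\|\zeta\|)$ and is supported in $[b,b']\times\Gamma$. Since $\beta\ge c$, (1.3) applies to $y^*+z$ when $\|\zeta\|$ is small. □

**Lemma 5.3** *Let $T>0$ and let $\mathcal N\subset L^2(\Omega)$ be open and nonempty. There is $\Lambda$ such that every $y_0\ne0$ satisfying (1.2) can be steered, in time at most $3T/4$, to a positive multiple of an element of $\mathcal N$.*

**Proof.** For a distribution $g$ on $\mathbb R\times\partial\Omega$ supported near $t=0$, define $z_g\in L^2(\Omega)$ by

$$\langle z_g,\psi\rangle=\langle g,e^{(T/4-t)A}\psi\rangle.$$

For smooth $g$, this is the state produced at time $T/4$ by the boundary datum $\partial_\nu z+z=g$, starting from rest.

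For each $x\in\partial\Omega$, the $z_g$ with $g$ supported at $(0,x)$ are dense. Indeed, let $\psi$ be orthogonal to them. By analyticity in time, the trace of each eigencomponent $\psi_j$ of $\psi$ vanishes to infinite order at $x$. By the equation and the boundary condition, so does $\psi_j$ itself. The even reflection of $e^{-r}\psi_j$ solves an elliptic equation with Lipschitz leading coefficients and bounded lower order ones. Strong unique continuation [9, §17.2] gives $\psi_j=0$.

Now mollify these distributions, translate them in charts, and use the compactness of $\partial\Omega$. We find $C,N$ with the following property. For every $x$ and every small $\rho$ there is a smooth $g$, supported within $\rho$ of $(0,x)$, such that

$$|g|\le C\rho^{-N},\qquad\operatorname{dist}(z_g,L^2(\Omega)\setminus\mathcal N)\ge1/C.\tag{5.1}$$

Let $y=e^{tA}y_0$. The function $\lambda(t)=-\frac d{dt}\log\|y(t)\|$ is nonincreasing, and (1.2) gives $\lambda(T/2)\ge2\Lambda/T$. Starting from $s=T/8$, replace $s$ by $s+\lambda(s)^{-1/4}$ as long as this at least halves $\lambda$. The steps grow geometrically, so for large $\Lambda$ the process stops at some $s\le T/4$.

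Write $\lambda=\lambda(s)$ and normalize $\|y(s)\|=1$. Then

$$\|y(t)\|\le e^{-\lambda^{3/4}/2}\qquad\text{for }t\ge s+\lambda^{-1/4}.\tag{5.2}$$

Put $\delta=\lambda^{-0.4}$, and let $m$ be the maximum of $|y|$ on $[s+\delta,s+5\delta]\times\partial\Omega$, attained at $(t',x)$. Parabolic smoothing, followed by Green's formula with the kernel of Lemma 4.1 for $k^2=\lambda$, gives

$$e^{-4\lambda\delta}\le\|y(s+4\delta)\|\le\lambda^C\|y(s+3\delta)\|_{L^1}\le\lambda^Ce^{2\lambda\delta}m .$$

Hence $m\ge e^{-7\lambda^{0.6}}$. For $t\ge s+\delta/2$ the first derivatives of $y$ are $O(\lambda^C)$. Thus, with $\rho=e^{-8\lambda^{0.6}}$, we have $|y|\ge\rho$ within distance $\rho$ of $(t',x)$.

Take $g$ as in (5.1), delayed by $t'$, and let $z$ be the solution it produces. The maximum principle gives $|z|\le C\rho^{-N}$. So (1.3) applies to $y+\rho^{N+2}z$. By (5.2),

$$\rho^{-N-2}\|y(t'+T/4)\|\to0\qquad\text{as }\Lambda\to\infty.$$

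By (5.1), the state at time $t'+T/4$ belongs to $\rho^{N+2}\mathcal N$. □

We can now prove our main result.

**Theorem 5.4** *Assume* (H0). *For every $T>0$ there is $\Lambda$ such that each real $y_0\in L^2(\Omega)$ satisfying (1.2) is extinguished by a switching at some time $T'\le T$. This holds in particular if $y_0$ is orthogonal to the finitely many eigenspaces of $-A$ with eigenvalue less than $2\Lambda/T$.*

**Proof.** By Lemma 5.2 there are times $-T/4\le a_0<a_1<\dots\to0$, and open balls $\mathcal N_j$ centered at $y^*(a_j)$ of radius at most $2^{-j}$, such that each point of $\mathcal N_j$ can be steered to $y^*(a_{j+1})$ in time $a_{j+1}-a_j$. Take $\Lambda$ from Lemma 5.3, with $\mathcal N=\mathcal N_0$.

Let $y_0\ne0$ satisfy (1.2). By Lemmas 5.3 and 5.1, finitely many mixed conditions take $y_0$ into $\alpha\mathcal N_0$, for some $\alpha>0$, in time at most $3T/4$. By Lemma 5.1 and linearity, finitely many further conditions take the state from $\alpha\mathcal N_j$ into $\alpha\mathcal N_{j+1}$.

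Concatenating, we obtain a switching of duration $T'\le T$. The norm of the state is nonincreasing, and after the $j$-th stage it is at most $\alpha(\|y^*(a_j)\|+2^{-j})$. This tends to $0$. □

Finally we prove the obstructions mentioned in the Introduction.

**Proposition 5.5** *Let $y_0\ne0$.*

**(i)** *If $y_0$ has constant sign, no switching extinguishes it.*

**(ii)** *If $\Omega$ is a bounded interval, no switching extinguishes $y_0$.*

**(iii)** *Assume* (H0). *If $u=0$ and $\vartheta(t,x)$ is measurable with $0<\varepsilon\le\vartheta\le1$, then the solution of (1.1) has $y(T)\ne0$.*

**Proof.** **(i)** $|y|$ dominates the Dirichlet solution with datum $|y_0|$.

**(ii)** We use the determinant of Karlin and McGregor [11]. At a time $s\in\,]0,s_1[$, the function $y(s)$ is nonzero and analytic on $\overline\Omega$, so it has finitely many nodal intervals $J_1<\dots<J_m$. Let $y_i$ be the solution starting from $|y(s)|1_{J_i}$.

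On the simplex $x_1<\dots<x_m$, the function $D=\det(y_i(t,x_j))$ solves the heat equation with a Dirichlet or Neumann condition on each face. At time $s$ it is nonnegative and nonzero. By comparison with the Dirichlet solution, its $L^2$ norm is bounded below up to time $T'$. On the other hand $y=\sum\pm y_i$, so this norm is at most $C\|y(t)\|$.

**(iii)** Here $\beta=(1-\vartheta)/\vartheta\le1/\varepsilon$. By iteration, it suffices to show that $y(T)=0$ implies $y\equiv0$ when $T\le T_0(\Omega,\varepsilon)$.

Fix $s\in\,]0,T[$ and a cutoff with $\chi(0)=0$ and $\chi=1$ on $[s,T]$. For large $\alpha$ put $v=e^{\alpha t^2/2}\chi y$ and $f=e^{\alpha t^2/2}\chi'y$. Let $v_j$ be the coefficient of $v$ along a Neumann eigenfunction with eigenvalue $\mu_j$. Then

$$\int_0^T|v_j'+(\mu_j-\alpha t)v_j|^2\ge\int_0^T\big((\mu_j-\alpha t)^2+\alpha\big)v_j^2 .$$

Set $M_i=2^{i+1}\alpha T$. Let $P_0$ be the spectral projection on $[0,M_0]$, and $P_i$, $i\ge1$, that on $]M_{i-1},M_i]$. The trace operator has norm at most $CM_i^{1/4}$ on the range of $P_i$. Hence, with all norms also taken in $L^2(0,T)$,

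$$d_i\|P_iv\|\le\|f\|+CM_i^{1/4}\|v\|_\partial,\qquad d_0=\sqrt\alpha,\quad d_i=M_i/4\ \ (i\ge1).$$

Now $\sum M_i^{1/2}/d_i\le C(\sqrt T+(\alpha T)^{-1/2})$. For small $T$ and large $\alpha$, summation therefore gives $\|v\|_\partial\le C\|f\|$, and then $\|v\|\le C\|f\|\le Ce^{\alpha s^2/2}$. Letting $\alpha\to\infty$ we get $y=0$ on $[s,T]$, and $s$ is arbitrary. □

**Remark 5.6** Condition (1.2) is only sufficient; we do not characterize all the data which can be extinguished. We have not tried to optimize the exponents in Theorem 4.3.
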